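# Generalized differential privacy beyond regular priors: a tight $n^{2/5}$ worst-case bound for the binary gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalized differential privacy bounds the distinguishability of two secrets by their distance in a metric. The most useful private mechanism usually depends on the user's prior. For the binary gain function, ElSalamouny, Chatzikokolakis and Palamidessi proved that a tight-constraints mechanism, if the metric admits one, is optimal for all the so-called regular priors.

In this paper we remove both restrictions, at the price of an approximation factor whose worst-case order we determine. For the binary gain, every metric space with $n$ points admits one private mechanism that is within a factor $O(n^{2/5})$ of the optimum for every prior. On ball-size symmetric spaces the factor is $O(n^{1/3})$. Both bounds are tight up to constants in the worst case over their classes. When a tight-constraints mechanism exists, they can be achieved while keeping any fixed fraction below 1 of the optimum on regular priors. Exact optimality on these priors can instead force a factor $\Omega(\sqrt n)$. For arbitrary non-negative gain functions we obtain the factor $\sqrt n$, which is tight in the worst case up to $O(\sqrt{\log n})$.

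## 1 Introduction

A privacy mechanism is usually designed once and then serves many users, each of whom reads its output in the light of her own knowledge. Differential privacy [1] and its generalization to metrics [2], which includes geo-indistinguishability [3], are defined without reference to this knowledge. Utility, however, depends on it. In the standard model [4], a user has a prior on the true answer, *remaps* the output to a guess, and receives a gain. With the *binary* gain function, her utility is the probability of guessing correctly.

Ghosh, Roughgarden and Sundararajan [4] showed that for a counting query one mechanism is optimal for all priors. Brenner and Nissim [5] showed that this is exceptional, and suggested looking for an approximate notion of optimality. ElSalamouny, Chatzikokolakis and Palamidessi [6] kept exact optimality and restricted the users. Their main theorem says that a *tight-constraints* mechanism, when one exists, is optimal on the polytope of *regular* priors. They left open what happens outside this polytope and for other gain functions.

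Later works approach the question from other sides. Aldà and Simon [7] give conditions on a graph under which the exponential mechanism minimizes the average error. Fernandes et al. [8] extend the impossibility results to a wider class of metrics and losses, and propose capacities as weaker benchmarks. The closest in spirit to this paper is Zhang [9], who compares one locally private release with releases tailored to each user. The measure there is the *increase* in utility caused by the observation, and the best worst-case factor over all decision problems is $2^{n-1}-1$. We compare the utilities themselves, on arbitrary metrics, so the results are of a different kind.

We call a mechanism *$\rho$-robust* if it gives every prior at least $1/\rho$ of the utility of the private mechanism tailored to that prior. On $n$ points every mechanism is $n$-robust. Our goal is the best order of $\rho$ that can be guaranteed, which to our knowledge had not been determined.

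**Contributions**

- For the binary gain, every finite metric space has an $O(n^{2/5})$-robust private mechanism, and every ball-size symmetric space has an $O(n^{1/3})$-robust one. If a tight-constraints mechanism exists, a fraction $1-\eta$ of the optimum can be kept on all regular priors, at the cost of a factor $1/\eta$ in these bounds (Theorem 3).
- Both orders are optimal in the worst case (Theorems 4 and 5). The loss $\eta$ cannot be avoided (Proposition 4).
- We define *fair* mechanisms, which exist for every finite metric and coincide with the tight-constraints mechanism of [6] on ball-size symmetric spaces. They are within $\sqrt n$ of the optimum for all priors and all non-negative gains (Theorem 2). The corresponding worst-case lower bound is $\Omega(\sqrt{n/\log n})$ (Proposition 5).
- If the prior-independent mechanism may use $c$ times the privacy budget, for fixed $c\ge1$, the worst-case factor for the binary gain remains polynomial. Its exponent lies between $1/(2c+3)$ and $2/c$ (Corollary 1 and Proposition 6).

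Several ingredients come from elsewhere. Maximizing a product is Nash's bargaining solution [10], also known as proportional fairness [11]. Its use for a $\sqrt n$ approximation resembles the ellipsoid argument of Goemans et al. [12]. Mechanisms that report a random subset appear in local privacy [13], also with metrics [14]. The expansion estimates in our lower bounds are standard [15].

**Plan of the paper.** Section 2 recalls the model. Section 3 introduces fair mechanisms. Section 4 proves the main upper bounds, and Section 5 the lower bounds. Section 6 examines larger privacy budgets and location privacy. Section 7 concludes.

## 2 Preliminaries

In this section we fix the notation, state the result of [6], and collect some elementary tools.

### 2.1 Generalized privacy

Let $(\mathcal Y,d)$ be a metric space with $n$ points. Its privacy-constraints matrix $\Phi$ has entries $\phi_{xy}=e^{-d(x,y)}$, so that $\phi_{xy}\phi_{yz}\le\phi_{xz}$. For $t\geq1$ we write $B(z,t)=\{y:\phi_{zy}\ge1/t\}$ for the ball of radius $\ln t$ around $z$.

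A vector $v\ge0$ is *$d$-private* if $v_x\ge\phi_{xy}v_y$ for all $x,y$. The columns of $\Phi$ are $d$-private, and the property is preserved by non-negative combinations and pointwise maxima. A *mechanism* is a stochastic matrix $H=(h_{yz})$ with rows indexed by $\mathcal Y$ and finitely many columns. It is $d$-private if its columns are.

Let $\mathcal D$ be the set of diagonals of $d$-private mechanisms from $\mathcal Y$ to $\mathcal Y$. It is compact and convex, and contains $(1/n,\dots,1/n)$. Since $h_{xy}\ge\phi_{xy}h_{yy}$, we have, as in [6],
$$\mathcal D\subseteq\mathcal P:=\{k\ge0:\Phi k\le\mathbf 1\}.$$
Writing $k(A)=\sum_{y\in A}k_y$, every $k\in\mathcal P$ satisfies
$$k_y\le1\qquad\text{and}\qquad k(B(z,t))\le t.\tag{1}$$

### 2.2 Utility model

For the binary gain, the utility of $H$ under the best remap, and the optimal utility, are
$$\mathcal U(H,\pi)=\sum_z\max_y\pi_yh_{yz},\qquad \mathcal U^*(\pi)=\max_{H\ d\text{-private}}\mathcal U(H,\pi)=\max_{k\in\mathcal D}\pi\cdot k.$$
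The last equality holds because a remap $HR$ of a $d$-private mechanism is $d$-private. We use these formulas for all non-negative vectors $\pi$, and the first one for all non-negative matrices. When $\pi$ is the indicator $\mathbf 1_A$ of a set, we write $\mathcal U(H,A)$ and $\mathcal U^*(A)$. Every mechanism has $\mathcal U(H,A)\ge1$ for $A\neq\emptyset$.

**Definition 1 (robustness).** A mechanism $H$ is *$\rho$-robust* if $\mathcal U^*(\pi)\le\rho\,\mathcal U(H,\pi)$ for every prior $\pi$, or equivalently for every $\pi\ge0$.

The min-mutual information of $H$ is $\log_2(\mathcal U(H,\pi)/\max_y\pi_y)$. Thus $H$ is $\rho$-robust exactly when, for every prior, this quantity falls at most $\log_2\rho$ bits short of the best $d$-private value.

For a gain function $g:\mathcal Y\times\mathcal W\to[0,\infty)$ with a finite set of guesses $\mathcal W$, the utility is
$$\mathcal U_g(H,\pi)=\sum_z\max_w\sum_y\pi_y\,g(y,w)\,h_{yz}.$$

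A *mixture* runs a mechanism $H_i$ with probability $\lambda_i$ and reports $i$ together with the output. It is $d$-private if all the $H_i$ are, and its utility is $\sum_i\lambda_i\,\mathcal U(H_i,\pi)$.

### 2.3 Regular priors and tight constraints

A prior is *regular* if it equals $\mu\Phi$ for some $\mu\ge0$. A mechanism from $\mathcal Y$ to $\mathcal Y$ is a *tight-constraints* mechanism if $h_{xy}=\phi_{xy}h_{yy}$ for all $x,y$.

**Theorem 1 ([6, Theorem 4]).** *Suppose that a tight-constraints mechanism exists. A $d$-private mechanism $H$ is optimal for all regular priors if and only if $HR$ is a tight-constraints mechanism for some remap $R$.*

The space is *ball-size symmetric* if, for each $t$, the size of $B(z,t)$ does not depend on $z$. All rows of $\Phi$ then have the same sum $N\geq1$, and $\Phi/N$ is a tight-constraints mechanism [6]. Summing the inequalities $\Phi k\le\mathbf 1$ gives, in this case,
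$$k(\mathcal Y)\le n/N\qquad\text{for all }k\in\mathcal P.\tag{2}$$

### 2.4 Elementary tools

A *partial mechanism* is a matrix with $d$-private columns and row sums at most 1.

**Lemma 1 (completion).** *For every partial mechanism $G$ there is a $d$-private mechanism $H$ with $\mathcal U(H,\pi)\ge\frac12\mathcal U(G,\pi)$ for all $\pi\geq0$. In particular, $\mathcal U^*(\pi)\ge\frac12\pi\cdot k$ for every $k\in\mathcal P$.*

*Proof.* The vector $r$ of row sums of $G$ is $d$-private. Hence
$$r_x-\phi_{xy}r_y\le(1-\phi_{xy}^2)\,r_x\le2(1-\phi_{xy}),$$
which says that $\mathbf 1-r/2$ is $d$-private. Append this column to $G/2$. For the last claim take $G_{yz}=\phi_{yz}k_z$. □

**Lemma 2 (proportional fairness [10, 11]).** *Let $\mathcal K$ be a compact convex set of non-negative vectors that contains a strictly positive one. Let $a_i>0$, and let $u^*$ maximize $\prod_iu_i^{a_i}$ on $\mathcal K$. Then $u^*$ is strictly positive, and $\sum_ia_iu_i/u_i^*\le\sum_ia_i$ for all $u\in\mathcal K$.*

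*Proof.* The maximum is positive, and the derivative of $\sum_ia_i\ln u_i$ at $u^*$ in the direction $u-u^*$ is at most zero. □

We also use Chernoff's bound. If $\xi$ is a sum of independent variables with values in $[0,1]$, and $\mathbb E\xi\le\mu$, then
$$\mathbb E\,e^{\xi}\le e^{(e-1)\mu},\qquad\text{hence}\qquad\Pr[\xi>2\mu]\le e^{-\mu/4}.\tag{3}$$

## 3 Fair mechanisms

In this section we describe a substitute for the tight-constraints mechanism that exists for every metric.

**Definition 2 (fair mechanism).** A $d$-private mechanism $F=(f_{xy})$ from $\mathcal Y$ to $\mathcal Y$ is *fair* if its diagonal maximizes $\prod_yk_y$ over $k\in\mathcal D$.

**Proposition 1.** *A fair mechanism always exists. On a ball-size symmetric space it is $\Phi/N$.*

*Proof.* Existence follows from compactness. In the symmetric case, (2) and the inequality of arithmetic and geometric means show that the only maximizing diagonal is the constant $1/N$. Then $f_{xy}\ge\phi_{xy}/N$, and the row sums force equality. □

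A fair mechanism is chosen without reference to any user, yet it offers a guarantee to all of them.

**Theorem 2 (all gain functions).** *Let $F$ be fair and let $H$ be a $d$-private mechanism. Let $\pi\ge0$, $g\ge0$, and $V=\max_w\sum_y\pi_yg(y,w)$. Then*
$$\mathcal U_g(H,\pi)^2\le nV\,\mathcal U_g(F,\pi),\qquad\text{and consequently}\qquad\mathcal U_g(H,\pi)\le\sqrt n\;\mathcal U_g(F,\pi).$$

*Proof.* The case $V=0$ is trivial, so by scaling assume $V=1$. Put $\ell_{yw}=\pi_yg(y,w)$, let $w(z)$ be a best guess for the output $z$ of $H$, and define
$$\kappa_y=\sum_zh_{yz}\,\ell_{y,w(z)}.$$
Then $\sum_y\kappa_y=\mathcal U_g(H,\pi)$.

Since $\sum_y\ell_{y,w(z)}\le1$, there is a stochastic matrix $R$ with $R_{zy}\ge\ell_{y,w(z)}$. Thus $\kappa\le\operatorname{diag}(HR)\in\mathcal D$, and Lemma 2 gives $\sum_y\kappa_y/f_{yy}\le n$.

Moreover $\kappa_y\le\max_w\ell_{yw}$. Keeping only the diagonal entry in each column of $F$, we get $\mathcal U_g(F,\pi)\ge\sum_y\kappa_yf_{yy}$. By the Cauchy–Schwarz inequality,
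$$\Big(\sum_y\kappa_y\Big)^2\le\Big(\sum_y\kappa_y/f_{yy}\Big)\Big(\sum_y\kappa_yf_{yy}\Big)\le n\,\mathcal U_g(F,\pi).$$
Finally, a user who ignores the output obtains $V$, so $V\le\mathcal U_g(F,\pi)$. □

For the binary gain we obtain in particular
$$\mathcal U^*(A)^2\le n\,\mathcal U(F,A)\qquad\text{for all }A\subseteq\mathcal Y.\tag{4}$$

## 4 Robust mechanisms for the binary gain

By (4), a fair mechanism loses at most a factor $n^{2/5}$ on the sets with $\mathcal U^*(A)\ge n^{3/5}$. In this section we construct mechanisms for smaller values of $\mathcal U^*(A)$, and then pass from sets to arbitrary priors.

### 4.1 Sparse sets

If no ball contains too many points of a set, a mechanism can afford to report many of its points at once.

**Definition 3 (sparse set).** Let $m,\tau\ge1$. A set $X\subseteq\mathcal Y$ is *$(m,\tau)$-sparse* if $|X\cap B(z,t)|\le mt^2/\tau^2$ for all $z\in\mathcal Y$ and $1\le t\le\tau$.

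**Lemma 3.** *If $X$ is $(m,\tau)$-sparse, there is a partial mechanism $G$ such that $\mathcal U(G,A)\ge\tau/6$ whenever $|A\cap X|\ge m/2$.*

*Proof.* Let $T$ contain each point of $X$ independently with probability $1/m$. Index the columns by the possible values of $T$, and set
$$G_{yT}=\frac\tau2\,\Pr[T]\,\max_{x\in T}\phi_{yx},$$
where an empty maximum is zero. The columns are $d$-private. The row sums are at most 1 because, by a union bound and sparsity,
$$\mathbb E\max_{x\in T}\phi_{yx}=\int_0^1\Pr[T\cap B(y,1/s)\ne\emptyset]\,ds\le\frac1\tau+\int_{1/\tau}^1\frac{ds}{\tau^2s^2}\le\frac2\tau.$$
If $|A\cap X|\ge m/2$, then
$$\mathcal U(G,A)\ge\frac\tau2\Pr[T\cap A\ne\emptyset]\ge\frac\tau2\,(1-e^{-1/2})\ge\frac\tau6.\qquad\square$$

### 4.2 A mechanism for each level of utility

An arbitrary space splits into a sparse part and a collection of crowded balls. There cannot be many such balls, so proportional fairness works better on their centres than on the original points.

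**Proposition 2.** *Let $\tau>0$ and $m=(n\tau^4)^{1/3}$. There is a $d$-private mechanism $H$ such that $\mathcal U(H,A)\ge\tau/24$ whenever $\mathcal U^*(A)\ge m$.*

*Proof.* If $\tau<1$, any $d$-private mechanism works. Assume $\tau\ge1$, so that $m\ge1$.

*Decomposition.* Start with $X=\mathcal Y$. While $X$ is not $(m,\tau)$-sparse, choose a violating pair $(z_i,t_i)$ and remove $Q_i=X\cap B(z_i,t_i)$ from $X$. The process ends with a sparse set $X$, possibly empty. The sets $Q_i$ are disjoint and $|Q_i|>mt_i^2/\tau^2$. Therefore
$$\sum_it_i^3\le\tau\sum_it_i^2\le n\tau^3/m.\tag{5}$$

*Construction.* Let $G$ be given by Lemma 3 for $X$. Apply Lemma 2, with $a_i=t_i^3$, to
$$\mathcal K=\Big\{u\ge0:\ \sum_iu_i\phi_{xz_i}\le1\text{ for all }x\in\mathcal Y\Big\},$$
obtaining $u^*$. Then $G'_{xi}=u_i^*\phi_{xz_i}$ is a partial mechanism. (It has no columns if nothing was removed.) Place $G/2$ and $G'/2$ side by side, and let $H$ be the completion given by Lemma 1. Thus
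$$\mathcal U(H,A)\ge\tfrac14\big(\mathcal U(G,A)+\mathcal U(G',A)\big).$$

*Analysis.* Suppose $\mathcal U^*(A)\ge m$, and choose $k\in\mathcal D$ with $k(A)\ge m$. If $k(A\cap X)\ge m/2$, then $|A\cap X|\ge m/2$ by (1), and Lemma 3 concludes the proof.

Otherwise put $u_i=k(A\cap Q_i)/t_i$. Then $\sum_it_iu_i\ge m/2$, and $u_i\le1$ by (1). For $y\in Q_i$ we have $\phi_{xz_i}/t_i\le\phi_{xz_i}\phi_{z_iy}\le\phi_{xy}$. Hence
$$\sum_iu_i\phi_{xz_i}\le\sum_yk_y\phi_{xy}\le1,$$
so $u\in\mathcal K$.

If $u_i>0$, then $A$ meets $Q_i$, and column $i$ contributes at least $u_i^*/t_i\ge u_iu_i^*/t_i$ to $\mathcal U(G',A)$. The Cauchy–Schwarz inequality, Lemma 2 and (5) now give
$$\frac{m^2}4\le\Big(\sum_it_iu_i\Big)^2\le\Big(\sum_i\frac{u_iu_i^*}{t_i}\Big)\Big(\sum_i\frac{t_i^3u_i}{u_i^*}\Big)\le\mathcal U(G',A)\,\frac{n\tau^3}m.$$
Since $m^3=n\tau^4$, we get $\mathcal U(G',A)\ge\tau/4$, which suffices. □

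In a symmetric space, one crowded ball makes all balls of that radius crowded. The tight-constraints mechanism can then take the place of $G'$.

**Proposition 3.** *On a ball-size symmetric space, Proposition 2 also holds with $m=(N\tau^3)^{1/2}$.*

*Proof.* Again assume $\tau\ge1$, so that $m\geq1$. If $\mathcal Y$ is $(m,\tau)$-sparse, use Lemmas 3 and 1, noting that $|A|\ge\mathcal U^*(A)\geq m$.

Otherwise, for some $t\in[1,\tau]$, all balls $B(z,t)$ have the same size $b>mt^2/\tau^2$. Take $H=\Phi/N$. If $k\in\mathcal D$ and $k(A)\ge m$, then
$$\sum_zk(A\cap B(z,t))=b\,k(A)\ge bm.$$
Each term is at most $t$ by (1), so $B(z,t)$ meets $A$ for at least $bm/t$ points $z$. Each corresponding column contributes at least $1/(tN)$. Thus
$$\mathcal U(H,A)\ge\frac{bm}{t^2N}\ge\frac{m^2}{\tau^2N}=\tau.\qquad\square$$

### 4.3 From sets to priors

For a prior $\pi$ and $s>0$, let $A_s=\{y:\pi_y>s\}$. Since $\pi=\int_0^\infty\mathbf 1_{A_s}ds$ and $\pi\ge s\mathbf 1_{A_s}$, we have
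$$\mathcal U^*(\pi)\le\int_0^\infty\mathcal U^*(A_s)\,ds,\qquad\mathcal U(H,\pi)\ge s\,\mathcal U(H,A_s).\tag{6}$$
The loss $m/\tau$ in Propositions 2 and 3 decreases polynomially as the level $m$ decreases. This lets us combine all levels without a logarithmic factor.

**Lemma 4.** *Let $m_0,\tau_0>0$ and $m_j=16^{-j}m_0$. Suppose that for each $j\ge1$ there is a $d$-private mechanism $H_j$ with $\mathcal U(H_j,A)\ge8^{-j}\tau_0/24$ whenever $\mathcal U^*(A)\ge m_j$. Then there is a $d$-private mechanism $H$ such that, for every prior,*
$$\int_0^\infty\min\{\mathcal U^*(A_s),m_0\}\,ds\le2160\,\frac{m_0}{\tau_0}\,\mathcal U(H,\pi).$$

*Proof.* Let $H$ be the mixture of the $H_j$ with weights $\frac12(2/3)^j$. When $8^{-j}\tau_0\le1$, we can take for $H_j$ the mechanism with a single output. Merging these outputs makes $H$ finite and does not change its utility.

If $\mathcal U^*(A_s)\ge m_j$, then (6) gives $s\le48\cdot12^j\,\mathcal U(H,\pi)/\tau_0$. Since $m_{j-1}-m_j=15m_j$, every $a\ge0$ satisfies
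$$\min\{a,m_0\}\le\sum_{j\ge1:\ m_j\le a}15m_j.$$
The integral is therefore at most
$$\sum_{j\ge1}15m_j\cdot\frac{48\cdot12^j}{\tau_0}\,\mathcal U(H,\pi)=720\,\frac{m_0}{\tau_0}\,\mathcal U(H,\pi)\sum_{j\ge1}(3/4)^j,$$
and the last sum is 3. □

We can now state the main result.

**Theorem 3 (robustness for all priors).** *Consider the binary gain, and let $C=2161$.*

1. *Every metric space with $n$ points admits a $Cn^{2/5}$-robust $d$-private mechanism.*
2. *Every ball-size symmetric space with $n$ points admits a $Cn^{1/3}$-robust $d$-private mechanism.*
3. *If a tight-constraints mechanism exists and $0<\eta<1$, these statements hold with $C/\eta$ in place of $C$ for a mechanism that also has utility at least $(1-\eta)\,\mathcal U^*(\pi)$ on every regular prior $\pi$.*

*Proof.* (1) Take $m_0=n^{3/5}$ and $\tau_0=n^{1/5}$. For $\tau=8^{-j}\tau_0$ we have $(n\tau^4)^{1/3}=m_j$, so Proposition 2 supplies the mechanisms required by Lemma 4. Let $H$ be the resulting mechanism, and let $F$ be fair.

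Fix a prior and put $a=n\,\mathcal U(F,\pi)$. By (4) and (6), $\mathcal U^*(A_s)\le\sqrt{a/s}$. Hence
$$\int_0^\infty\max\{\mathcal U^*(A_s)-m_0,\,0\}\,ds\le\int_0^{a/m_0^2}\big(\sqrt{a/s}-m_0\big)\,ds=\frac a{m_0}=n^{2/5}\,\mathcal U(F,\pi).$$
Adding the bound of Lemma 4 and using (6), we obtain
$$\mathcal U^*(\pi)\le n^{2/5}\big(2160\,\mathcal U(H,\pi)+\mathcal U(F,\pi)\big).$$
It remains to mix $H$ and $F$ with weights $2160/2161$ and $1/2161$.

(2) Take $m_0=n/N$ and $\tau_0=m_0/n^{1/3}$, so that $N\tau_0^3=m_0^2$. For $\tau=16^{-2j/3}\tau_0\ge8^{-j}\tau_0$ we have $(N\tau^3)^{1/2}=m_j$. Thus Proposition 3 supplies the mechanisms required by Lemma 4. By (2), $\mathcal U^*(A_s)\le m_0$ for all $s$. So (6) and Lemma 4 give $\mathcal U^*(\pi)\le2160\,n^{1/3}\,\mathcal U(H,\pi)$.

(3) Mix the mechanism just obtained, with weight $\eta$, and a tight-constraints mechanism, with weight $1-\eta$. Then apply Theorem 1. □

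We have not optimized $C$, and for domains of moderate size Theorem 2 gives the better numerical bound. The interest of Theorem 3 lies in its exponents, which we show next to be exact.

## 5 Lower bounds

### 5.1 Expanding graphs

Consider a connected bipartite graph with sides $X$ and $X'$. Let $\mathcal Y=X\cup X'$, and let $d$ be the graph distance multiplied by $\ln q$, where $q\geq2$. Write $\Gamma(T)$ for the set of neighbours of $T\subseteq X$.

These metrics arise in standard differential privacy. Take a walk $y_0,\dots,y_u$ that traverses every edge, and the query that maps a database of $u$ bits with $i$ ones to $y_i$. The oblivious $(\ln q)$-differentially private mechanisms for this query correspond exactly to the $d$-private mechanisms.

We allow the prior-independent mechanism to be only $cd$-private, for some $c\ge1$. The benchmark $\mathcal U^*$, and hence robustness, always refers to $d$.

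**Lemma 5.** *Let $p,\delta>0$, and suppose that $|\Gamma(T)|\ge\delta|X'|\min\{1,p|T|\}$ for all $T\subseteq X$. Let $S$ be a random subset of $X$ that contains each point with probability at most $p$. Then every $cd$-private mechanism $H$ satisfies $\mathbb E\,\mathcal U(H,S)\le q^c/\delta$.*

*Proof.* Let $v$ be a column of $H$, and put $T_s=\{y\in X:v_y>s\}$. By privacy, $q^cv_x>s$ for every $x\in\Gamma(T_s)$. Thus
$$\mathbb E\max_{y\in S}v_y\le\int_0^\infty\min\{1,p|T_s|\}\,ds\le\frac1{\delta|X'|}\int_0^\infty|\Gamma(T_s)|\,ds\le\frac{q^c}{\delta|X'|}\sum_{x\in X'}v_x.$$
Sum over the columns, using that each row sums to 1. □

It remains to find such graphs in which a mechanism tailored to $S$ does much better.

**Theorem 4 (general spaces).** *For each integer $j\ge1$ there is $\gamma_j>0$ with the following property. For every sufficiently large integer $q$ there is a graph as above, with at most $2q^{2j^2+2j+1}$ vertices, on which every $\rho$-robust $cd$-private mechanism, for any $c\geq1$, has $\rho\ge\gamma_j\,q^{2j+1-c}$.*

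*Proof.* Put $m=q^{2j+1}$ and $L=q^{2j^2}$. Let $|X|=mL$, and let $X'$ consist of $q$ blocks of $L$ vertices. Join each vertex of $X$ to one vertex in each block, all choices being uniform and independent. Limits below are for $q\to\infty$ with $j$ fixed.

*Degrees.* A vertex of $X'$ has expected degree $m$. By (3), the probability that one of them has degree above $2m$ is at most $qLe^{-m/4}\to0$.

*Expansion.* Fix $T\subseteq X$ of size $t$ with $1\le t\le L$, and let $w=\lfloor qt/4\rfloor\geq1$. Consider a set of $w$ vertices of $X'$, with $w_i$ of them in block $i$. It contains $\Gamma(T)$ with probability $\prod_i(w_i/L)^t\le(w/(qL))^{qt}$. Hence
$$\Pr\big[|\Gamma(T)|\le w\big]\le\Big(\frac{eqL}w\Big)^w\Big(\frac w{qL}\Big)^{qt}\le e^{qt/4}\,4^{-3qt/4}\le e^{-qt/2}.$$
Since $\sum_{t\ge1}(|X|e^{-q/2})^t\to0$, we can fix a graph that satisfies the degree bound and has $|\Gamma(T)|\ge\frac q4\min\{|T|,L\}$ for all $T$.

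Add the edges of a path that alternates between the sides and covers $X'$. The graph is now connected, with degrees at most $2q$ in $X$ and $3m$ in $X'$. It satisfies the hypothesis of Lemma 5 with $p=1/L$ and $\delta=1/4$.

*Row sums.* Fix a vertex $x$. If $x\in X$, at most $(6qm)^i$ vertices of $X$ are at graph distance $2i$ from it. If $x\in X'$, at most $3m(6qm)^{i-1}$ are at graph distance $2i-1$. In either case, for $1\le i\le j$, their total contribution to $\sum_{y\in X}\phi_{xy}$ is at most $(6m/q)^i\le6^jL$. The vertices at graph distance at least $2j+1$ contribute at most $|X|/m=L$. So, with $b=j6^j+1$,
$$\sum_{y\in X\setminus\{x\}}\phi_{xy}\le bL.$$

*The priors.* Let $S$ contain each point of $X$ independently with probability $1/L$. The variable $\xi_x=q\sum_{y\in S\setminus\{x\}}\phi_{xy}$ is a sum of independent terms in $[0,1]$, with mean at most $qb$. By (3), $\Pr[\xi_x>2qb]\le e^{-qb/4}$. The number of vertices is polynomial in $q$, and $|S|$ has mean $m$ and variance at most $m$. Thus, for large $q$, with probability at least $1/2$,
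$$m/2\le|S|\le2m\qquad\text{and}\qquad\Phi\mathbf 1_S\le(2b+1)\mathbf 1.$$
On this event Lemma 1 gives $\mathcal U^*(S)\ge m/(4(2b+1))$. If $H$ is $\rho$-robust and $cd$-private, Lemma 5 yields
$$\frac m{8(2b+1)}\le\mathbb E\,\mathcal U^*(S)\le\rho\,\mathbb E\,\mathcal U(H,S)\le4\rho\,q^c.\qquad\square$$

**Corollary 1.** *Among the spaces with at most $n$ points:*

1. *some require $\rho=\Omega(n^{2/5})$ of every $\rho$-robust $d$-private mechanism, even among those that admit a tight-constraints mechanism;*
2. *for each fixed $c\ge1$, some require $\rho=\Omega_c(n^{1/(2c+3)})$ of every $\rho$-robust $cd$-private mechanism.*

*Proof.* For (1), take $j=c=1$. This gives $\rho=\Omega(q^2)$ on $O(q^5)$ points.

To obtain a tight-constraints mechanism, replace $d$ by $\min\{d,6\ln q\}$. Then add $q^3+1$ points, at distance $3\ln q$ from all old points and $6\ln q$ from each other. The result is a metric. Put $h_{yz}=\phi_{yz}\,q^3/(q^3+1)$ for new $z$, and $h_{yz}=0$ for old $z$. Every row sums to 1, so this is a tight-constraints mechanism.

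The lower bound survives this change. Lemma 5 uses only the constraints along edges. The row-sum estimate uses only $\phi_{xy}\le q^{-3}$ for graph distances of at least 3. At a new point, $(\Phi\mathbf 1_S)_x=|S|/q^3\le2$ on the event considered.

For (2), take $j=\lceil c\rceil$. The exponent of $n$ is at least
$$\frac{j+1}{2j^2+2j+1}\ge\frac1{2j+1}\ge\frac1{2c+3}.\qquad\square$$

### 5.2 Symmetric spaces

For symmetric spaces the extremal example is explicit.

**Theorem 5 (symmetric spaces).** *For every prime $q$ there is a ball-size symmetric space with at most $4q^3$ points on which every $\rho$-robust $d$-private mechanism has $\rho\ge q/12$.*

*Proof.* Take the incidence graph of the points $X$ and planes $X'$ of the three-dimensional projective space over $\mathbb F_q$. Each side has $\nu=q^3+q^2+q+1\le2q^3$ vertices. All degrees equal $r=q^2+q+1$, and two distinct vertices on the same side have $q+1$ common neighbours. The numbers of vertices at graph distances $0,1,2,3$ from any vertex are $1,r,\nu-1,\nu-r$. So the space is ball-size symmetric.

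For non-empty $T\subseteq X$, let $a_x$ be the number of points of $T$ on the plane $x$. Then $\sum_xa_x=r|T|$ and $\sum_xa_x^2\le r|T|+(q+1)|T|^2$. By the Cauchy–Schwarz inequality and $r^2\ge(q+1)\nu$,
$$|\Gamma(T)|\ge\frac{r^2|T|}{r+(q+1)|T|}\ge\frac12\min\{r|T|,\nu\}.$$
Hence Lemma 5 applies with $p=q^2/\nu$ and $\delta=1/2$.

Let $S$ be the image of $\{(1:a:b:ab):a,b\in\mathbb F_q\}$ under a uniformly random invertible linear map. It has $q^2$ elements and contains each point with probability $p$. A plane contains at most $2q$ of its points, since a non-zero polynomial of degree at most 2 has at most $2q$ zeros in $\mathbb F_q^2$.

Consequently $(\Phi\mathbf 1_S)_x$ is at most $2q/q+q^2/q^3\le3$ at a plane, and at most $1+q^2/q^2=2$ at a point. Lemma 1 gives $\mathcal U^*(S)\ge q^2/6$, whereas Lemma 5 gives $\mathbb E\,\mathcal U(H,S)\le2q$. □

By Bertrand's postulate, the worst case over symmetric spaces with at most $n$ points is therefore $\Omega(n^{1/3})$. The mechanisms characterized by Theorem 1 cannot always reach this order, nor even the order $n^{2/5}$.

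**Proposition 4 (the cost of exact optimality).** *Let $n=q^2$ for an integer $q\ge2$, and let all non-zero distances be $\ln q$. If a $d$-private mechanism is optimal for all regular priors and is $\rho$-robust, then $\rho\ge\sqrt n/8$.*

*Proof.* Let $H$ be such a mechanism. The space is ball-size symmetric, so by Theorem 1 there is a remap $R$ with
$$\sum_zR_{zy}(h_{xz}-\phi_{xy}h_{yz})=0\qquad\text{for all }x,y.$$
All terms are non-negative, and each $z$ has $R_{zy}>0$ for some $y$. So every column of $H$ is a multiple of a column of $\Phi$. Merging proportional columns preserves utility. Since $\Phi$ is invertible, the row sums determine the merged mechanism: it is $\Phi/N$, with $N=1+(q^2-1)/q\ge q$.

For a set $A$ of $q$ points, $\mathcal U(H,A)=(2q-1)/N\le2$. But $\frac12\mathbf 1_A\in\mathcal P$, so $\mathcal U^*(A)\ge q/4$ by Lemma 1. □

Together with Proposition 1 and Theorem 2, this shows that the worst-case factor of the tight-constraints mechanism $\Phi/N$ on symmetric spaces is $\Theta(\sqrt n)$.

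### 5.3 Arbitrary gain functions

The improvement from $\sqrt n$ to $n^{2/5}$ does not extend to all gain functions.

**Proposition 5.** *Let $n\ge9$ and $q=\lfloor\sqrt{n/\ln n}\rfloor$. Let all non-zero distances be $\ln q$, and let $\pi$ be uniform. For every $d$-private mechanism $H$ there are a gain function $g$ with values in $\{0,1\}$ and a $d$-private mechanism $H'$ such that $\mathcal U_g(H',\pi)\ge\frac q{2e}\,\mathcal U_g(H,\pi)$.*

*Proof.* Give each $y$ an independent uniform label $\lambda(y)\in\{1,\dots,q\}$, and let $g(y,w)=1$ exactly when $\lambda(y)=w$. Let $H'$ report the true label with probability $q/(2q-1)$ and each other label with probability $1/(2q-1)$. It is $d$-private and has utility at least $1/2$.

Let $v$ be a non-zero column of $H$, with average entry $\bar v$. Privacy gives $v_y\le q\bar v$. Thus $\xi_w=\sum_{y:\lambda(y)=w}v_y/(q\bar v)$ is a sum of independent terms in $[0,1]$, with mean $n/q^2\ge\ln q$. By Jensen's inequality and (3),
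$$\mathbb E\max_w\xi_w\le\ln\sum_w\mathbb E\,e^{\xi_w}\le\ln q+(e-1)\,n/q^2\le en/q^2.$$
The column contributes $(q\bar v/n)\max_w\xi_w$ to the utility, which has expectation at most $e\bar v/q$. The averages $\bar v$ sum to 1 over the columns. So $\mathcal U_g(H,\pi)\le e/q$ for some labelling. □

## 6 Case-studies

In this section we consider two settings in which smaller factors are possible for the binary gain. Both rely on the same observation.

**Lemma 6.** *Let $G$ be a non-negative matrix whose columns are indexed by points of $\mathcal Y$. If $\sum_zG_{yz}\phi_{yz}\ge\theta$ for all $y$, then $\mathcal U(G,\pi)\ge\theta\,\mathcal U^*(\pi)$ for all $\pi$.*

*Proof.* For $k\in\mathcal D$ we have $\sum_yk_y\phi_{yz}\le1$, so $\max_y\pi_yG_{yz}\ge\sum_yk_y\phi_{yz}\pi_yG_{yz}$. Summing over $z$ gives $\mathcal U(G,\pi)\ge\theta\,\pi\cdot k$. □

### 6.1 A larger privacy budget

Corollary 1 shows that no constant increase of the budget removes the polynomial loss. The exponential mechanism [16] shows that its exponent has the correct order $1/c$.

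**Proposition 6.** *For $c\geq1$, every space with $n$ points admits an $n^{2/c}$-robust $cd$-private mechanism.*

*Proof.* Put $h_{yz}=e^{-cd(y,z)/2}/N_y$, where $N_y\ge1$ normalizes the row. When $y$ is replaced by $x$, the numerator and denominator each change by a factor of at most $e^{cd(x,y)/2}$. So $H$ is $cd$-private.

The entropy of row $y$ is $\frac c2\sum_zh_{yz}d(y,z)+\ln N_y$, and it is at most $\ln n$. By Jensen's inequality, $\sum_zh_{yz}\phi_{yz}\ge n^{-2/c}$. Apply Lemma 6. □

### 6.2 Geo-indistinguishability

For locations in the plane, the factor is bounded independently of their number and of the privacy level.

**Proposition 7.** *Let $\mathcal Y\subset\mathbb R^2$ be finite, and let $d$ be the Euclidean distance multiplied by any $\epsilon>0$. There is a $26e^2$-robust $d$-private mechanism.*

*Proof.* Let $Z$ be a maximal subset of $\mathcal Y$ with pairwise $d$-distances at least 1. By comparing areas, at most $(1+2s)^2$ points of $Z$ lie within $d$-distance $s$ of any $y$. Therefore
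$$\sum_{z\in Z}\phi_{yz}\le\int_0^\infty e^{-s}(1+2s)^2\,ds=13.$$
So $G_{yz}=\phi_{yz}/13$, for $z\in Z$, is a partial mechanism. Every $y$ is within distance 1 of $Z$, so Lemma 6 applies with $\theta=e^{-2}/13$. Conclude by Lemma 1. □

## 7 Conclusion and future work

The theorem of [6] gives exact optimality for some metrics and some priors. We have determined, up to constants, what one mechanism can guarantee for all metrics and all priors under the binary gain. The worst-case factor over spaces with at most $n$ points is $\Theta(n^{2/5})$, and it is $\Theta(n^{1/3})$ over ball-size symmetric ones. When a tight-constraints mechanism exists, these orders are compatible with an arbitrarily small fixed loss on regular priors, but not in general with exact optimality there.

Some gaps remain. For arbitrary non-negative gains our bounds differ by a factor of order $\sqrt{\log n}$. For a budget multiplied by $c>1$, we know the exponent only up to a constant factor. Finally, when our graph examples are read as instances of standard differential privacy, their parameter $\epsilon$ grows like $\log n$. The exact worst case over graphs at a fixed $\epsilon$ is left open.

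## References

1. Dwork, C., McSherry, F., Nissim, K., Smith, A.: Calibrating noise to sensitivity in private data analysis. In: Proc. of TCC (2006) 265–284
2. Chatzikokolakis, K., Andrés, M.E., Bordenabe, N.E., Palamidessi, C.: Broadening the scope of differential privacy using metrics. In: Proc. of PETS (2013) 82–102
3. Andrés, M.E., Bordenabe, N.E., Chatzikokolakis, K., Palamidessi, C.: Geo-indistinguishability: differential privacy for location-based systems. In: Proc. of CCS (2013) 901–914
4. Ghosh, A., Roughgarden, T., Sundararajan, M.: Universally utility-maximizing privacy mechanisms. In: Proc. of STOC (2009) 351–360
5. Brenner, H., Nissim, K.: Impossibility of differentially private universally optimal mechanisms. In: Proc. of FOCS (2010) 71–80
6. ElSalamouny, E., Chatzikokolakis, K., Palamidessi, C.: Generalized differential privacy: regions of priors that admit robust optimal mechanisms. In: Horizons of the Mind. Volume 8464 of LNCS, Springer (2014)
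7. Aldà, F., Simon, H.U.: On the optimality of the exponential mechanism. In: Proc. of CSCML (2017)
8. Fernandes, N., McIver, A., Palamidessi, C., Ding, M.: Universal optimality and robust utility bounds for metric differential privacy. In: Proc. of CSF (2022)
9. Zhang, Z.: Releasing one private state to decision-makers with unknown utilities. arXiv:2612.08562 (2026)
10. Nash, J.F.: The bargaining problem. Econometrica **18** (1950) 155–162
11. Kelly, F.: Charging and rate control for elastic traffic. European Transactions on Telecommunications **8** (1997) 33–37
12. Goemans, M.X., Harvey, N.J.A., Iwata, S., Mirrokni, V.: Approximating submodular functions everywhere. In: Proc. of SODA (2009)
13. Ye, M., Barg, A.: Optimal schemes for discrete distribution estimation under locally differential privacy. IEEE Transactions on Information Theory **64** (2018)
14. Wang, S., Nie, Y., Wang, P., Xu, H., Yang, W., Huang, L.: Local private ordinal data distribution estimation. In: Proc. of INFOCOM (2017)
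15. Hoory, S., Linial, N., Wigderson, A.: Expander graphs and their applications. Bulletin of the AMS **43** (2006) 439–561
16. McSherry, F., Talwar, K.: Mechanism design via differential privacy. In: Proc. of FOCS (2007) 94–103
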